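# The Price of a Finite Horizon in Portfolio Selection with Transaction Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A player pays proportional transaction costs and is told the asset prices $k$ time steps ahead. We ask how much growth is lost against a trader who knows the whole future. For every fee schedule and every $k$, the minimax regret per step lies between $(\log D)/(k+1)$ and $(\log D)/k$. Here $D$ is the maximum diversity of the fee matrix, an invariant from mathematical ecology. The first value is exact for two assets, and for long horizons whenever deleting any asset lowers $D$. For a flat fee and $k=1$, we find the regret to second order as the number of assets grows. All our upper bounds tolerate noisy predictions.

## 1 Introduction

Online portfolio selection seeks guarantees on the growth of wealth that hold for every price sequence. Cover [5] obtained such a guarantee against the best constant rebalanced portfolio, and Blum and Kalai [2] extended it to transaction costs.

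Batu and Taptagaporn [1] give the player a prediction of the next price change. Their benchmark is the *greedy portfolio*, which knows the next price change exactly and maximises the next step's wealth net of fees. They show that acting greedily on the predictions can give sublinear regret when trading is free, but gives linear regret under any positive fee.

Fees also affect the benchmark. When trading is free, the greedy portfolio is the best of all trading sequences, so nothing beyond the next step is worth knowing. With fees, the merit of a trade depends on later prices. We therefore ask: *how much must a trader who sees $k$ steps ahead lose against one who sees everything, and what property of the fees determines the loss?*

### 1.1 Our Contributions

Suppose that there are $m$ assets, and that a unit of wealth moved from Asset $i$ to Asset $j$ becomes $Z_{ij}$ units. Define
$$D=D(Z):=\max_{v}\sum_{j=1}^m\frac{v(j)}{(Zv)(j)},$$
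where $v$ ranges over probability vectors. Let $\rho_k$ be the minimax regret per step, in log-wealth, of a player with horizon $k$ against the best trading sequence. We prove that, for all $Z$ and $k\ge1$,
$$\frac{\log D}{k+1}\le\rho_k\le\frac{\log D}{k}$$
(Theorems 2 and 5). We then show that
$$\rho_k=\frac{\log D}{k+1}\tag{1}$$
for all large $k$, provided that deleting any asset lowers $D$ (Theorem 8). For two assets, (1) holds for every $k$ (Theorem 10). For the flat fee $c$ of [1], we obtain
$$\rho_k=\frac1{k+1}\log\frac1{1-c+c/m}\qquad\text{for all }k\ge8m^2$$
(Theorem 11). In each of these cases the total minimax regret is determined up to an additive constant.

Some hypotheses are needed for (1). For small flat fees it can fail at horizons of order $\sqrt m$, and there is a six-asset market in which it fails at every horizon.

The setting of [1] is a flat fee with $k=1$. Put $\kappa=\log\frac1{1-c}$. The greedy portfolio has worst-case regret $\kappa$ per step. For two assets the optimum is $\frac12\log\frac1{1-c/2}\le\kappa/4$. For fixed $c$ and many assets, we prove that
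$$\rho_1=\kappa\Big(1-\frac{\log\log m+O(1)}{\log m}\Big)$$
(Theorem 13). Thus the greedy portfolio does become optimal as the market grows, but very slowly.

Finally, errors in the predictions add only the tail-probability term that already appears in [1] (Theorem 9), and our strategies can be computed by linear programming.

### 1.2 Related Work

The closest work on portfolios is [1]. Zhang, Zhao and Zomaya [16] also use next-step predictions, and combine a guarantee for accurate predictions with one for adversarial predictions. Neely [14] and Polatov and Sabag [15] compare causal policies with benchmarks that have finite lookahead, in trading and in finite-state control respectively. In our problem the player has finite lookahead and the benchmark is unrestricted.

A loss of order $1/k$ is familiar from online optimisation with switching costs. Averaging Fixed Horizon Control [12] and Synchronized Fixed Horizon Control [13] are $(1+O(1/k))$-competitive under growth conditions on the costs. In our model, the fixed-horizon argument gives $\rho_k\le\frac1k\log(1/\min_{ij}Z_{ij})$, by paying the largest fee once in every $k$ steps. The optimal constant $\log D$ is always smaller, and it is at most $\log m$ however large the fees are. We know of no earlier determination of this constant, or of the exact rate.

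The sum defining $D$ is the diversity of order zero of Leinster and Cobbold [10], in which $Z_{ij}$ measures the similarity of two species. Leinster and Meckes [11] studied its maximum for symmetric $Z$ and related it to the *magnitude* of a metric space. Our results give this maximum an operational meaning, and do not require symmetry.

We borrow several tools: work functions [3], shadow prices for matrices of fees [9], and the padding of an input to neutralise lookahead (see [13]). The merging of optimal paths, which gains us the extra step in (1), is familiar from Viterbi decoding [6]. The upper bound in Theorem 13 uses fixed-share weights [7] and the Bretagnolle–Huber argument [4].

## 2 Preliminaries

There are $m\ge2$ assets and $T$ time steps. At step $t$, wealth held in Asset $i$ is multiplied by $x_t(i)>0$. We write $\mathcal B$ for the probability simplex, $e_1,\dots,e_m$ for its vertices, $u$ for its centre, $\mathbf 1$ for the all-ones vector, and $\circ$ for the component-wise product. A step is *idle* if $x_t=\mathbf 1$. All steps after $T$ are taken to be idle.

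### 2.1 Transaction Costs

A *fee matrix* is a matrix $Z\in(0,1]^{m\times m}$ such that
$$Z_{ii}=1,\qquad Z_{ij}Z_{jl}\le Z_{il},\qquad Z_{ij}Z_{ji}<1\quad(i\ne j).$$
So a detour never beats a direct transfer, and every round trip has a cost. Put $z=\min_{ij}Z_{ij}$ and $\alpha=1/D$. Since $(Zv)(j)\ge z$ for $v\in\mathcal B$, we have $\alpha\ge z$.

A *trade* is a non-negative matrix $P$ with row sums at most 1. It turns holdings $h\in\mathbb R^m_+$ into holdings $h'$, where $h'(j)=\sum_ih(i)P_{ij}Z_{ij}$. Allowing wealth to be discarded is only a convenience. Two successive trades can be replaced by one.

The *flat fee* $c\in(0,1)$ has $Z_{ij}=\lambda:=1-c$ for $i\neq j$, as in the linear program of [1, Section 5]. In this case $(Zv)(j)=\lambda+cv(j)$. By concavity the maximum defining $D$ is attained at $u$, and so
$$\alpha=\lambda+c/m.\tag{2}$$

A *shadow price* is a positive vector $\pi$ with $\pi(i)\ge Z_{ij}\pi(j)$ for all $i,j$. No trade increases $h\cdot\pi$. Examples are $\mathbf 1$ and, for each asset $g$, the vectors
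$$\sigma_g(i)=Z_{ig},\qquad\tau_g(i)=1/Z_{gi}.$$

### 2.2 Problem Setting

The initial holdings $h_0\in\mathcal B$ are chosen free of charge. For $t\ge1$, the holdings $h_t$ result from a trade applied to $h_{t-1}\circ x_t$. The final wealth is $S_T=h_{T-1}\cdot x_T$. Let $S_T^*$ be its maximum over all initial holdings and trades.

**Definition 1 (Horizon and Regret).** *A strategy with horizon $k\ge1$ chooses $h_t$ from the prices $x_1,\dots,x_t$ and predictions $\tilde x_1,\dots,\tilde x_{t+k}$. Its regret is $R=\log S^*_T-\log S_T$. For exact predictions, $\tilde x_t=x_t$, define*
$$R_k(T)=\inf\ \sup_{x_1,\dots,x_T}\mathbb E[R],\qquad\rho_k=\limsup_{T\to\infty}\frac{R_k(T)}T,$$
*where the infimum is over randomised strategies with horizon $k$.*

Predictions are exact everywhere except in Section 3.4. All the strategies that we construct are deterministic.

## 3 Main Results

We first prove the lower bound, and then give a strategy that loses a factor of at most $D$ in each block of $k$ steps. A finer analysis of the same strategy yields the exact rate.

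### 3.1 Lower Bound

Our lower bounds use random price sequences that do not depend on the player's moves. They are assembled from two pieces.

A *stage* with vector $x$, starting at time $t$, consists of $x_{t+1}=x$ followed by $k-1$ idle steps. At its end a shadow price $\pi'$ is drawn, and later prices may depend on this draw. Whatever is drawn, $h_{t+k}\cdot\pi'\le(h_t\circ x)\cdot\pi'$. The draw is beyond the horizon when $h_t$ is chosen. Hence, conditionally on earlier draws and the player's random seed,
$$\mathbb E[h_{t+k}\cdot\pi']\le h_t\cdot(x\circ\mathbb E\pi').\tag{3}$$

A *reset* at Asset $g$ is one step with $x_{t+1}(i)=Z_{ig}Z_{gi}$. It leaves wealth in $g$ unchanged, and
$$h_{t+1}\cdot\tau_g\le(h_t\circ x_{t+1})\cdot\tau_g=h_t\cdot\sigma_g.\tag{4}$$

A *cycle* is a sequence of stages followed by a reset. At the start of each cycle, a comparator moves all its wealth to the asset at which that cycle will be reset. If a cycle ends at time $t$ with the comparator holding an amount $C$ of Asset $g$, we put
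$$Y=h_t\cdot\tau_g/C.$$
Before the first cycle we take $C=1$ and read $\tau_g$ as $\mathbf 1$, so that $Y=1$. In either case the comparator can buy an amount $C/\tau_g(j)$ of Asset $j$.

The last cycle will end by time $T-1$, and the remaining steps will be idle. Since $\tau_g\ge\mathbf 1$, the last value of $Y$ is at least $S_T/S_T^*$. Jensen's inequality gives
$$\mathbb E[R]\ge-\log\mathbb E[Y_{\rm last}].\tag{5}$$

**Theorem 2.** *For every fee matrix and all $k,T\ge1$,*
$$R_k(T)\ge\Big\lfloor\frac{T-1}{k+1}\Big\rfloor\log D.$$

*Proof.* Let $v$ attain the maximum defining $D$, and put $\pi=Zv$. Each cycle has one stage, with vector $x(i)=\tau_g(i)/\pi(i)$. At its end, draw $j$ with probability $v(j)/(D\pi(j))$ and reset at $j$. These probabilities sum to 1 by the choice of $v$.

Take $\pi'=\pi(j)\sigma_j$. Then $\mathbb E\pi'=Zv/D$, so $x\circ\mathbb E\pi'=\tau_g/D$. During the cycle the comparator's holding changes from $C$ to $C/\pi(j)$. By (4) and (3), the next value $Y'$ satisfies
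$$\mathbb E[Y']\le\mathbb E[h_{t+k}\cdot\pi']/C\le Y/D.$$
Each cycle takes $k+1$ steps, so (5) completes the proof. □

In this construction the adversary makes all assets equally attractive, waits until the player has committed, and then reveals which asset was the right one.

### 3.2 Upper Bound

Define the work function by
$$W_0=\mathbf 1,\qquad W_t(j)=\max_iW_{t-1}(i)\,x_t(i)\,Z_{ij}.$$
We view Asset $j$ at time $t$ as a node at *level* $t$. Its *parent* is the node at level $t-1$ given by the least maximising $i$. Put
$$G^t_{ij}=W_t(i)Z_{ij}/W_t(j).$$
The triangle inequality for $Z$ gives $G^t_{ij}\le1$. Also $G^t_{ij}G^t_{ji}=Z_{ij}Z_{ji}$.

The *mass* at node $j$ of level $t$ is $h_t(j)/W_t(j)$. The total mass starts at 1 and, by the definition of $W_t$, never increases. It follows that
$$S_T^*\le\max_iW_{T-1}(i)x_T(i)=\max_jW_T(j).\tag{6}$$
Since $G^T_{ij}\le1$, we have $\min_jW_T(j)\ge z\max_jW_T(j)$. So a player with total mass $r$ at level $T$ has
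$$S_T\ge h_T\cdot\mathbf 1\ge rzS^*_T.\tag{7}$$

The player has two useful moves, which can be combined into a single trade.

- *Descent.* The mass at a node can be divided among its children without loss.
- *Conversion.* Within level $t$, mass can be moved from $i$ to $j$ at rate $G^t_{ij}$.

Given a distribution $p$ on level $t$, its *projection* to an earlier level gives each node the total weight of its descendants. A player whose masses are $r$ times the projection can descend to $rp$.

For $G=G^t$ and $p\in\mathcal B$, define the *cover*
$$\operatorname{cov}(p)=\min_j\sum_ip(i)G_{ij}.$$
Masses $p$ can be converted to $\operatorname{cov}(p)\,q$ for any $q\in\mathcal B$, by sending a fraction $q(j)$ of every holding to $j$.

**Lemma 3.** *Let $G_{ij}=W(i)Z_{ij}/W(j)$ for a positive vector $W$. Every $p\in\mathcal B$ satisfies $p^\top Gp\ge1/D$, and some $p\in\mathcal B$ satisfies $\operatorname{cov}(p)=p^\top Gp$.*

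*Proof.* Put $v(i)=p(i)/W(i)$. The sum defining $D$ is unchanged when $v$ is scaled, so the Cauchy–Schwarz inequality gives
$$1\le(p^\top Gp)\sum_i\frac{p(i)}{(Gp)(i)}=(p^\top Gp)\sum_i\frac{v(i)}{(Zv)(i)}\le(p^\top Gp)\,D.$$
For the second claim, the map $p\mapsto\arg\min_{q\in\mathcal B}p^\top Gq$ has a closed graph and non-empty convex values. By Kakutani's theorem [8] it has a fixed point, which is the required $p$. □

At each level $t$ we fix a *hedge* $p^t\in\mathcal B$ that depends only on $G^t$. Except in Section 4.1, it is the point supplied by Lemma 3, so that $\operatorname{cov}(p^t)\ge\alpha$.

**Definition 4 (Hedging Strategy).** *The player starts from the projection of $p^k$ to level 0 and descends to level $k$, the first checkpoint. On reaching a checkpoint $s$ with masses $rp^s$, the player begins one of two kinds of block.*

- ***Merged block.** If all nodes at level $s+k$ have the same ancestor $a$ at level $s$, put $q=e_a$ and $s'=s+k+1$.*
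- ***Ordinary block.** Otherwise, let $q$ be the projection of $p^{s+k}$ to level $s$, and put $s'=s+k$.*

*The player converts to $\gamma_srq$, with $\gamma_s$ as large as possible, and descends to $\gamma_srp^{s'}$ at the next checkpoint $s'$.*

This strategy has horizon $k$. The conversion at level $s$ uses prices up to step $s+k$. In a merged block, $p^{s+k+1}$ is first needed when choosing $h_{s+1}$, at which time it is known. Whatever it turns out to be, its projection to level $s$ is $e_a$.

By (7), the regret of the strategy satisfies
$$R\le\log\frac1z+\sum_{\text{checkpoints }s<T}\log\frac1{\gamma_s}.\tag{8}$$

**Theorem 5.** *For every fee matrix and all $k,T\ge1$,*
$$R_k(T)\le\frac Tk\log D+\log\frac1z.$$

*Proof.* The sum in (8) has at most $T/k$ terms, and $\gamma_s\ge\operatorname{cov}(p^s)\ge1/D$. □

Together with Theorem 2, this shows that $k\rho_k\to\log D$ for every fee matrix.

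### 3.3 The Exact Rate

A merged block loses a factor of at most $D$ in $k+1$ steps, which matches the lower bound. An ordinary block is one step shorter. However, two distinct lines of ancestry survive in it, so part of the hedge may be left in place. We show that this saving can pay for the missing step.

**Lemma 6.** *Suppose that, on every price sequence, there are numbers $\psi_t\in[\sqrt\alpha,1]$ such that consecutive checkpoints $s<s'$ satisfy*
$$\gamma_s\,\psi_{s'}/\psi_s\ge\alpha^{(s'-s)/(k+1)}.\tag{9}$$
*Then*
$$\Big\lfloor\frac{T-1}{k+1}\Big\rfloor\log D\le R_k(T)\le\frac T{k+1}\log D+2\log\frac1z.\tag{10}$$

*Proof.* The blocks counted in (8) begin at level $k$ and end by level $T+k$. Multiplying (9) over them gives $\prod_s\gamma_s\ge\alpha^{T/(k+1)}\sqrt\alpha$. Now use (8), the inequality $\alpha\ge z$, and Theorem 2. □

**Lemma 7.** *Put $\varepsilon=(\log D)/(k+1)$. Let $0<\mu\le\frac12$ and $0<\zeta\le\min_{i\ne j}(1-Z_{ij}Z_{ji})$. Then (10) holds if both of the following do.*

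*(a) $p^\top Gp\ge\alpha e^{2\varepsilon}$ for every $G$ as in Lemma 3 and every $p\in\mathcal B$ with $\min_ip(i)<\mu$.*

*(b) $\mu^2\zeta/(\alpha+\mu\zeta/2)\ge\varepsilon$.*

*Proof.* Call level $t$ *balanced* if $\min_ip^t(i)\ge\mu$. Put $\psi_t=e^{-\varepsilon}$ at balanced levels and $\psi_t=1$ at the others. The right-hand side of (9) is $\alpha$ for a merged block and $\alpha e^\varepsilon$ for an ordinary one.

If $s$ is unbalanced, then $\gamma_s\ge\alpha e^{2\varepsilon}$ by (a), and (9) follows. If $s$ is balanced and $s'$ is not, (9) follows from $\gamma_s\ge\alpha$. The same is true if both are balanced and the block is merged.

It remains to prove that $\gamma_s\ge\alpha e^\varepsilon$ for an ordinary block with both ends balanced. Write $p=p^s$ and $G=G^s$. At least two nodes of level $s$, say 1 and 2, have descendants at level $s'$. Since $s'$ is balanced, $q(1),q(2)\ge\mu$.

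Starting from $p$, send half of each holding to node 1 and half to node 2. Each receives at least $\alpha/2$. Now modify this plan. Of the mass sent from 1 to 2, keep $\mu(1+G_{21})/4$ at node 1. Of the mass sent from 2 to 1, keep $\mu(1+G_{12})/4$ at node 2. This is feasible, because both amounts are at most $\mu/2$ and $p(1),p(2)\ge\mu$. The mass received by node 1 increases by
$$\frac\mu4\big(1+G_{21}-G_{21}(1+G_{12})\big)=\frac\mu4(1-Z_{12}Z_{21})\ge\frac{\mu\zeta}4,$$
and the same holds for node 2. So $p$ can be converted to $\alpha_2(e_1+e_2)/2$, where $\alpha_2=\alpha+\mu\zeta/2$.

Write $q=2\mu\,(e_1+e_2)/2+(1-2\mu)q'$ with $q'\in\mathcal B$. We produce the first part by the modified plan and the second at rate $\alpha$. By (b),
$$\frac1{\gamma_s}\le\frac{2\mu}{\alpha_2}+\frac{1-2\mu}\alpha=\frac1\alpha\Big(1-\frac{\mu^2\zeta}{\alpha_2}\Big)\le\frac{e^{-\varepsilon}}\alpha.$$
Thus (9) always holds, and Lemma 6 applies. □

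Call $Z$ *irredundant* if deleting any one asset strictly lowers $D$.

**Theorem 8.** *If $Z$ is irredundant, there is a $k_0(Z)$ such that (10) holds for all $k\ge k_0(Z)$ and all $T$. In particular, $\rho_k=(\log D)/(k+1)$ for these $k$.*

*Proof.* Let $D'<D$ be the largest value left by deleting one asset. Choose $\mu\in(0,\frac12]$ with $(1-\mu)^2/D'>\alpha$. Suppose that $p(i)<\mu$. Dropping row and column $i$ and applying Lemma 3 to the remaining assets gives $p^\top Gp\ge(1-\mu)^2/D'$. Since $\varepsilon\to0$ as $k\to\infty$, both conditions of Lemma 7 hold for large $k$. □

Irredundancy is an open condition, because $D$ is continuous in $Z$. By Leinster and Meckes [11, Section 11], a symmetric $Z$ is irredundant exactly when it is positive definite and $Z^{-1}\mathbf 1$ is positive. In that case $D=\mathbf 1^\top Z^{-1}\mathbf 1$, which is the magnitude of the metric $-\log Z_{ij}$. Theorem 8 then reads
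$$\rho_k=\frac1{k+1}\log\sum_{i,j}(Z^{-1})_{ij}.$$

### 3.4 Noisy Predictions

**Theorem 9.** *Suppose that a deterministic strategy has regret at most $B$ on every price sequence when its predictions are exact. Then some strategy with the same horizon satisfies, for every price sequence and arbitrary positive random predictions,*
$$\mathbb E[R]\le B+2\sum_{t=1}^T\int_0^\infty\Pr\big[\tilde x_t\notin(e^{-y}x_t,e^yx_t)\big]\,dy,$$
*where the interval is understood component-wise.*

*Proof.* Simulate the given strategy as though the predictions were the prices. Use its initial holdings and its trade matrices in the real market.

Put $d_t=\max_i|\log(\tilde x_t(i)/x_t(i))|$. For fixed initial holdings and trade matrices, the final wealth is linear in each $x_t$, with non-negative coefficients. Replacing the prices by the predictions therefore changes its logarithm by at most $\sum_td_t$. The same follows for the maximum $S_T^*$. Hence $R\le B+2\sum_td_t$, and the integral in the statement equals $\mathbb E[d_t]$. □

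The noise term is that of [1, Theorem 2]. The positioning error in that theorem is replaced by the explicit bound of Theorem 5 or (10), and the benchmark is now the best trading sequence.

## 4 Special Cases for the Fee Matrix

We now examine how long the horizon must be for (1) to hold, and what happens when it is too short.

### 4.1 Two Assets

**Theorem 10.** *Let $m=2$ and $\lambda=\sqrt{Z_{12}Z_{21}}$. Then (10) holds for every $k\ge1$, and*
$$\rho_k=\frac1{k+1}\log\frac2{1+\lambda}.$$

*Proof.* Conjugating $Z$ by a positive diagonal matrix does not change $D$, so (2) gives $\alpha=(1+\lambda)/2$. Put
$$K=\begin{pmatrix}1&\lambda\\\lambda&1\end{pmatrix},\qquad\|p\|^2=p^\top Kp,\qquad\|f\|_*^2=f^\top K^{-1}f.$$
These norms are dual to each other, and $\sqrt\alpha\le\|p\|\le1$ on $\mathcal B$. We choose the hedge as an angle bisector in this geometry.

The columns of $G^t$ are $f_1=(1,b)$ and $f_2=(a,1)$, where $a,b\le1$ and $ab=\lambda^2$. In particular $a+b\ge2\lambda$. We have
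$$\|f_1\|_*^2=1+\frac{(b-\lambda)^2}{1-\lambda^2},\qquad\|f_2\|_*^2=1+\frac{(a-\lambda)^2}{1-\lambda^2},\qquad f_1^\top K^{-1}f_2=\frac{a+b-\lambda-\lambda^3}{1-\lambda^2}>0.$$
The Gram determinant of $f_1,f_2$ in this inner product is $(\det G^t)^2/\det K=1-\lambda^2$. Both norms are at least 1, so the angle $\vartheta$ between $f_1$ and $f_2$ has $\sin^2\vartheta\le1-\lambda^2$. The angle is acute. Hence $\cos\vartheta\ge\lambda$ and $\cos(\vartheta/2)\ge\sqrt\alpha$.

Let $p^t$ be proportional to $K^{-1}(f_1/\|f_1\|_*+f_2/\|f_2\|_*)$. The second coordinate of this vector is non-negative, because
$$\frac{\lambda-b}{\|f_1\|_*}\le\frac{a-\lambda}{\|f_2\|_*}\le\frac{1-\lambda a}{\|f_2\|_*}.$$
Here the first inequality holds since $\lambda-b\le a-\lambda$ and $y\mapsto y/\sqrt{1+y^2/(1-\lambda^2)}$ is increasing. The second holds since $a\le1$. By symmetry the first coordinate is also non-negative, so we may normalise $p^t$ to lie in $\mathcal B$. By construction,
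$$p^t\cdot f_j\ge\sqrt\alpha\,\|p^t\|\,\|f_j\|_*\qquad(j=1,2).$$

At a checkpoint $s$, the proportions $q$ can be reached by moving mass towards one node $j$. Such a move preserves the dot product of the masses with the column $f_j$ of $G^s$. Therefore
$$\gamma_s\ge\frac{p^s\cdot f_j}{q\cdot f_j}\ge\sqrt\alpha\,\frac{\|p^s\|}{\|q\|}.$$
Take $\psi_t=\|p^t\|$. In a merged block $\|q\|=1$, so the left-hand side of (9) is at least $\sqrt\alpha\,\psi_{s'}\ge\alpha$. In an ordinary block the two nodes have distinct ancestors, so $q$ is a permutation of $p^{s'}$ and $\|q\|=\psi_{s'}$. The left-hand side of (9) is then at least $\sqrt\alpha\ge\alpha^{k/(k+1)}$. Lemma 6 applies. □

### 4.2 Flat Fees and Long Horizons

**Theorem 11.** *For every flat fee $c\in(0,1)$ and every $k\ge8m^2$, (10) holds, and*
$$\rho_k=\frac1{k+1}\log\frac1{1-c+c/m}.$$

*Proof.* We apply Lemma 7 with $\mu=1/(2m)$ and $\zeta=c$. Put $\eta=c/(4m^2\alpha)$. Since $\alpha\ge c/m$, we have $\eta\le1/(4m)$. Also $\log D\le(1-\alpha)/\alpha=(1-1/m)c/\alpha$, which gives
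$$2\varepsilon\le(1-1/m)\eta\le\eta-\eta^2\le\log(1+\eta).$$
For $i\ne j$ we have $G_{ij}+G_{ji}\ge2\lambda$. Hence
$$p^\top Gp\ge\lambda+c\sum_ip(i)^2=\alpha+c\sum_i\big(p(i)-1/m\big)^2.$$
If some $p(i)<\mu$, this is at least $\alpha(1+\eta)$, which proves (a). Since $\mu\zeta/2\le\alpha/4$, the left-hand side of (b) is at least $4\eta/5\ge\varepsilon$. □

### 4.3 Flat Fees and Short Horizons

When there are many assets, the adversary can reveal the right one in instalments and use fewer resets.

**Lemma 12.** *For a flat fee $c$ and integers $n\ge2$ and $\ell\ge1$ with $n^\ell\le m$,*
$$\rho_k\ge\frac\ell{\ell k+1}\log\frac1{\lambda+c/n}.$$

*Proof.* Fix a set $A_0$ of $n^\ell$ assets. Each cycle has $\ell$ stages. At the end of stage $r$, draw a uniformly random subset $A_r\subset A_{r-1}$ of size $n^{\ell-r}$. Let $\pi_r$ be the shadow price equal to 1 on $A_r$ and to $\lambda$ elsewhere. Given the earlier draws, $\mathbb E\pi_r\le(\lambda+c/n)\mathbf 1$.

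The first stage has vector $\tau_g$, and stage $r+1$ has vector $\pi_r$. Finally $A_\ell=\{j\}$ and $\pi_\ell=\sigma_j$ for some $j$, and we reset at $j$. The comparator's amount $C$ is the same at both ends of the cycle. Applying (3) to each stage and (4) to the reset gives $\mathbb E[Y']\le(\lambda+c/n)^\ell Y$. A cycle takes $\ell k+1$ steps, so the claim follows from (5). □

For fixed $k$ and $c$, letting $n,\ell\to\infty$ shows that $k\rho_k/\log D\to1$ as $m\to\infty$. So the denominator $k$ in Theorem 5 cannot be improved in general.

Next take $m=n^2$ and $\ell=2$, and let $c\to0$. The bound of Lemma 12 is asymptotic to $2c(1-1/n)/(2k+1)$, while the value in (1) is asymptotic to $c(1-1/n^2)/(k+1)$. The former is larger when $n>2k+1$. Hence the threshold $8m^2$ in Theorem 11 cannot be replaced by $o(\sqrt m)$. We have not determined its true order.

We now turn to $k=1$. The greedy portfolio grows by a factor of at least $\lambda\max_ix_t(i)$ at each step, so its regret per step is at most $\kappa=\log(1/\lambda)$. This is tight: once it holds Asset 1, it never trades on the prices $(\lambda',1,\dots,1)$ with $\lambda'>\lambda$. The next theorem determines how much better a one-step player can do.

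**Theorem 13.** *For a fixed flat fee $c$, as $m\to\infty$,*
$$\rho_1=\kappa\Big(1-\frac{\log\log m+O(1)}{\log m}\Big).$$

*Proof.* For the lower bound, apply Lemma 12 with $n=\lceil\log m\rceil$ and $\ell=\lfloor\log m/\log n\rfloor$. This gives
$$\rho_1\ge\Big(1-\frac1{\ell+1}\Big)\Big(\kappa-\frac c{\lambda n}\Big)\ge\kappa-\kappa\frac{\log n}{\log m}-\frac c{\lambda n}.$$

For the upper bound, put $\delta=1/\log m$ and $\beta=\kappa^{-1}\log(m/\delta)$, so that $\lambda^\beta=\delta/m$. For large $m$ we have $\delta\le1\le\beta$. Starting from $a_0=u$, define
$$w_t=a_{t-1}+\delta u,\qquad b_t=\frac{w_t\circ x_t^{\beta-1}}{M_t},\qquad a_t=\frac{w_t\circ x_t^\beta}{N_t},$$
where powers are taken component-wise and $M_t,N_t$ are chosen so that $b_t,a_t\in\mathcal B$. The player enters step $t$ with proportions $b_t$. The wealth is then multiplied by $b_t\cdot x_t=N_t/M_t$, and the proportions become $a_t$.

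*The benchmark.* For all $i,j$ we have $w_{t+1}(j)\ge a_t(i)Z_{ij}^\beta$. By induction, $N_1\cdots N_t\,w_{t+1}(j)\ge W_t(j)^\beta/m$. Since $w_{T+1}(j)\le2$, (6) gives
$$\log S_T^*\le\frac1\beta\sum_{t=1}^T\log N_t+\frac{\log(2m)}\beta.\tag{11}$$

*The fees.* Let $\omega_t=\sum_j\min(a_{t-1}(j),b_t(j))$. To rebalance unit wealth from $a_{t-1}$ to $b_t$, leave $\lambda\min(a_{t-1}(j),b_t(j))$ in each Asset $j$. The remaining $1-\lambda\omega_t$ can be sent anywhere at rate $\lambda$. We thus reach the proportions $b_t$ with wealth
$$\lambda\omega_t+\lambda(1-\lambda\omega_t)=\lambda(1+c\omega_t)\ge e^{-\kappa+c\omega_t/2}.\tag{12}$$

*The returns.* Put $H_t=\sum_jb_t(j)\log(b_t(j)/w_t(j))$. By Jensen's inequality,
$$H_t\le(\beta-1)\log(b_t\cdot x_t)-\log M_t=\beta\log(b_t\cdot x_t)-\log N_t.\tag{13}$$
By the Jensen and Cauchy–Schwarz inequalities,
$$e^{-H_t}\le\Big(\sum_j\sqrt{b_t(j)w_t(j)}\Big)^2\le\sum_j\min(b_t(j),w_t(j))\sum_j\max(b_t(j),w_t(j))\le3(\omega_t+\delta).\tag{14}$$

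Combining (11)–(14), we obtain
$$R\le\frac{\log(2m)}\beta+\sum_{t=1}^T\Big(\kappa-\frac{c\omega_t}2+\frac{\log(3(\omega_t+\delta))}\beta\Big).$$
Over $y>0$, the function $\beta^{-1}\log(3y)-cy/2$ is largest at $y=2/(c\beta)$. Applying this with $y=\omega_t+\delta$ yields
$$\rho_1\le\kappa+\frac{c\delta}2-\frac{\log(c\beta/6)}\beta.$$
Substituting the values of $\delta$ and $\beta$ completes the proof. □

### 4.4 A Redundant Market

The hypothesis of Theorem 8 cannot simply be dropped.

**Proposition 14.** *Divide six assets into two triples $A$ and $B$. For $i\ne j$, let $Z_{ij}=1/4$ within a triple and $Z_{ij}=1/2$ across the triples. Then $D=2$, but $\rho_k>(\log2)/(k+1)$ for every $k$.*

*Proof.* Suppose that $v\in\mathcal B$ gives weight $a$ to $A$. For $j\in A$ we have $(Zv)(j)=\frac34v(j)+\frac a4+\frac{1-a}2$. By concavity, $A$ contributes at most $2a$ to the sum defining $D$, with equality when $v$ is constant on $A$. Likewise $B$ contributes at most $2(1-a)$. So $D=2$.

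Let $\xi$ be the shadow price equal to $1/2$ on $A$ and to 1 on $B$. Fix $1<w<2^{1/(k+1)}$ and $\eta\in(0,1)$. Each cycle starts with a stage whose vector is $w\tau_g$ on $A$ and $\tau_g$ on $B$. It then continues in one of two ways.

- With probability $1-\eta$, reset at a uniformly random $j\in A$. The comparator's amount becomes $wC$.
- With probability $\eta$, run a second stage with vector $\xi$, and reset at a uniformly random $j\in B$. The comparator's amount remains $C$.

The average of $\sigma_j$ over either triple is $\frac12\mathbf 1$. Let $L$ be the length of the cycle. For any $\rho>0$, (3) and (4) give
$$\mathbb E[e^{\rho L}Y']\le Y\max\Big\{\frac{(1-\eta)e^{\rho(k+1)}}2+\frac{\eta we^{\rho(2k+1)}}4,\ \ \frac{(1-\eta)e^{\rho(k+1)}}{2w}+\frac{\eta e^{\rho(2k+1)}}2\Big\},$$
where the two terms come from the holdings in $A$ and in $B$.

At $\rho=(\log2)/(k+1)$, the first term is $1-\eta+\eta w2^{-1/(k+1)}<1$. The second is at most $(1-\eta)/w+2\eta$, which is below 1 for small $\eta$. Fix such an $\eta$. Both terms remain at most 1 for some strictly larger $\rho$, and then $e^{\rho t}Y$ is a supermartingale along the times $t$ at which cycles end.

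Start a new cycle as long as $t+2k+1\le T-1$. Then $\mathbb E[Y_{\rm last}]\le e^{-\rho(T-2k-1)}$, and (5) gives $\rho_k\ge\rho$. □

For this market, as in the other cases not settled above, Theorems 2 and 5 determine $\rho_k$ to within a factor of $1+1/k$.

## 5 Portfolio Computation

The work function and the parents take $O(m^2)$ operations per time step. For Theorem 5, any hedge with cover at least $\alpha$ will do. By Lemma 3, one is given by the linear program
$$\max\ y\quad\text{subject to}\quad p\in\mathcal B,\qquad\sum_ip(i)G^t_{ij}\ge y\quad\text{for all }j.$$
The player does not need to know $D$ for this.

For Theorems 8 and 11, the proof of Lemma 7 uses only that each hedge either has cover at least $\alpha e^{2\varepsilon}$, or has cover at least $\alpha$ and all entries at least $\mu$. Given these constants, each alternative is a linear feasibility problem, and the point supplied by Lemma 3 satisfies one of them. So no fixed point has to be computed. The hedge in Theorem 10 and the strategy in Theorem 13 are explicit.

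Finally, the conversion at a checkpoint $s$ is the rebalancing program of [1], with $G^s$ in place of the flat fee:
$$\max\ \gamma\quad\text{subject to}\quad f_{ij}\ge0,\qquad\sum_jf_{ij}\le p^s(i),\qquad\sum_if_{ij}G^s_{ij}\ge\gamma q(j).$$
Each block therefore needs $O(km^2)$ arithmetic operations and a constant number of linear programs, whose sizes do not depend on $k$ or $T$.
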